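# Scheduling and control over finite-state networks using MPC with time-invariant terminal ingredients: an exact condition for exponential stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rollout schemes use model predictive control (MPC) to decide when to transmit over a constrained network and what to send. Their terminal ingredients are designed for a prescribed base schedule, and may fail to exist although the plant can be stabilized over the network. We close this gap for networks described by a finite graph, in which the controller selects the edges and each edge enables a subspace of inputs. The plant may be nonlinear and constrained. We require continuous differentiability near an equilibrium in the interior of the constraints, and a stage cost that is positive definite quadratic up to a storage function. Three properties are shown to be equivalent: local exponential stabilization is possible from every network state, the linearization passes a Hautus test determined by the graph, and certain linear matrix inequalities are feasible. The latter yield time-invariant terminal ingredients with which the MPC is exponentially stabilizing and locally input-to-state stable for every horizon. For $n_u\ge1$ unstable modes and $n_q$ network states, $\min\{n_u(2n_q-1),\,n_un_q+O(n_q^2)\}$ ellipsoids suffice, whereas a bounded terminal region with nonempty interior may need $n_un_q$ convex pieces. For the token bucket network and for actuator scheduling, the test reduces to stabilizability of the linearized plant.

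## 1 Introduction

In a Networked Control System (NCS), the controller often cannot update every actuator at every sampling instant. Rollout approaches [2–5] handle this restriction by optimizing transmission decisions and input values together over a receding horizon. Closed-loop guarantees come from terminal ingredients, which represent the use of a base schedule beyond the horizon.

Wildhagen and Allgöwer [1] showed that periodically time-varying terminal ingredients permit any prediction horizon. Their main results [1, Theorems 2 and 3] concern linear plants with a token bucket network or with actuator scheduling. They state that the plant converges if certain linear matrix inequalities (LMIs), written for a base schedule of prescribed period, are feasible. Nonlinear plants and incomplete state information were left for future work. Later, [7] treated disturbances and output feedback for linear plants by a tube MPC, which converges to a bounded set. The overview [6] regards time-invariant terminal ingredients as incompatible with a constant horizon for the token bucket. The recent scheme [8] assumes a non-pathological base period.

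The design conditions in these works are only sufficient. As Section 5 shows, the LMIs of [1] can be infeasible for a controllable scalar plant. This raises two questions: when do suitable terminal ingredients exist, and how many are needed?

Related results are known outside MPC. Without a network state, schedules that preserve controllability were studied in [9, 10], and their length is at most the state dimension [10], in the spirit of Heymann's lemma [11]. Tight length bounds for freely switched systems are given in [12]. For general switched systems constrained by an automaton, there are set-theoretic stabilizability conditions [13] and controllability conditions that quantify over switching sequences [14].

In this paper, we answer both questions for the finite-state networks and the nonlinear constrained plants specified in Section 2.1. Our main result, Theorem 2, shows that an LMI design succeeds whenever any controller achieves local exponential stability from all network states. This property is decided by one Hautus test per closed component of the network graph. The resulting MPC is time-invariant and exponentially stabilizing for every horizon. Near the equilibrium, it also tolerates disturbances and the use of an observer. The key step is the construction of a base schedule whose length is linear in both $n_u$ and $n_q$. By Theorem 3, the number of terminal ingredients is worst-case optimal up to a factor of two, and asymptotically optimal as $n_u/n_q\to\infty$. In both setups of [1], stabilizability of the linearized plant is necessary and sufficient.

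Section 2 presents the MPC scheme and Section 3 the existence results. Section 4 specializes them to the two setups of [1], Section 5 gives examples, and Section 6 concludes.

We write $\mathbb I$ for the integers, $\|z\|_P^2=z^\top Pz$, and $P>0$ for a symmetric positive definite matrix. A star denotes a block determined by symmetry. A finite-dimensional subspace that is invariant under an invertible map is also invariant under its inverse. Hence, invariance under $\Gamma^s$ and $\Gamma^t$ implies invariance under $\Gamma^{\gcd(s,t)}$ for invertible $\Gamma$.

## 2 MPC with time-invariant terminal ingredients

### 2.1 MPC setup

The system to be controlled is
$$z(k+1)=f(z(k),v(k)),\qquad (z(k),v(k))\in\mathbb D\subseteq\mathbb R^n\times\mathbb R^m,\tag{1}$$
where $z$ collects the plant state and any actuator memory.

The network is a directed graph with $n_q$ nodes and finitely many edges. Loops and parallel edges are allowed, and every node has an outgoing edge. Each edge $e$ carries a subspace $\mathbb V_e\subseteq\mathbb R^m$ with orthogonal projection $\Omega_e$. At time $k$, the controller selects an edge $e(k)$ leaving the current node $q(k)$ and an input $v(k)\in\mathbb V_{e(k)}$. The head of $e(k)$ becomes $q(k+1)$. A trajectory obeying these rules and (1) is *admissible*.

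The next two assumptions hold throughout.

**Assumption 1.** The map $f:\mathbb R^{n+m}\to\mathbb R^n$ is continuous, is continuously differentiable near the origin, and satisfies $f(0,0)=0$. The set $\mathbb D$ is closed and has the origin in its interior.

We denote the Jacobians of $f$ at the origin by $A$ and $B$.

**Assumption 2.** There are $H>0$ and a continuous storage function $\lambda$ with $\lambda(0)=0$ such that the stage cost $\ell$ satisfies
$$\ell(z,v)+\lambda(z)-\lambda(f(z,v))=\|(z,v)\|_H^2.\tag{2}$$

We attach the terminal ingredients to network states instead of time instants. A *terminal schedule* is a finite set $J$ with, for each $j\in J$, a node $q_j$, a successor $j^+\in J$, and an edge $e_j$ from $q_j$ to $q_{j^+}$. Every node must occur among the $q_j$, possibly several times.

**Assumption 3.** There are a terminal schedule, closed sets $\mathbb S_j$, matrices $P_j>0$ and gains $K_j$ with image in $\mathbb V_{e_j}$ such that, for all $j\in J$ and $z\in\mathbb S_j$, we have $(z,K_jz)\in\mathbb D$, $f(z,K_jz)\in\mathbb S_{j^+}$ and
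$$\|f(z,K_jz)\|_{P_{j^+}}^2-\|z\|_{P_j}^2\le-\|(z,K_jz)\|_H^2.\tag{3}$$
For every node $q$, some $\mathbb S_j$ with $q_j=q$ is a neighborhood of the origin.

The terminal region and cost are
$$\mathbb X_f(q)=\bigcup_{j:\,q_j=q}\mathbb S_j,\qquad V_f(z,q)=\min_{j:\,q_j=q,\ z\in\mathbb S_j}\|z\|_{P_j}^2-\lambda(z).$$
The use of a minimum of quadratics is familiar from switched systems [15].

For $N\ge1$, problem $\mathcal P_N(z,q)$ is to minimize
$$\sum_{i=0}^{N-1}\ell(z(i),v(i))+V_f(z(N),q(N))$$
over admissible trajectories from $(z,q)$ with $z(N)\in\mathbb X_f(q(N))$. At each time, the MPC applies the first edge and input of an arbitrary minimizer.

Let $V_N$ be the optimal value. By (2), the rotated value is
$$W_N(z,q):=V_N(z,q)+\lambda(z)=\min\Big\{\sum_{i=0}^{N-1}\|(z(i),v(i))\|_H^2+\|z(N)\|_{P_j}^2\Big\},\tag{4}$$
where $j$ is also a decision variable. For each of the finitely many choices of edges and $j$, a continuous coercive function is minimized over a closed set. Thus, a minimizer exists whenever $\mathcal P_N$ is feasible.

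Let $W_\infty(z,q)$ be the infimum of $\sum_{k\ge0}\|(z(k),v(k))\|_H^2$ over admissible trajectories. Then $V_\infty=W_\infty-\lambda$ is the infimal cost over all admissible trajectories that converge to the origin.

### 2.2 Recursive feasibility and stability

The following result adapts standard arguments for MPC [16], rotated costs [17] and suboptimality [18].

**Theorem 1.** Let Assumption 3 hold and $\bar W>0$. There are $C$, $N_0$ and $\theta\in(0,1)$, independent of $N$, for which (a) and (b) hold.

(a) $\mathcal P_N$ is feasible on the terminal region, where $V_N\le V_f$. If it is feasible initially, it remains feasible, and the closed-loop cost is at most $V_N(z(0),q(0))$. If $W_N(z(0),q(0))\le\bar W$, then
$$\|(z(k),v(k))\|\le C\theta^k\|z(0)\|\quad\text{for all }k\ge0.\tag{5}$$

(b) If $W_\infty(z,q)\le\bar W$ and $N\ge N_0$, then $\mathcal P_N(z,q)$ is feasible and $V_N(z,q)\le V_\infty(z,q)+C\theta^{2N}\|z\|^2$.

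(c) Suppose all $\mathbb S_j$ are neighborhoods of the origin, and add a disturbance $w(k)$ to the right-hand side of the dynamics. For each $N$, there are $\delta,C'>0$ and $\theta'\in(0,1)$ such that, if $\|z(0)\|\le\delta$ and $\sup_k\|w(k)\|\le\delta$, then $\mathcal P_N$ remains feasible and
$$\|(z(k),v(k))\|\le C'\theta'^k\|z(0)\|+C'\sum_{i<k}\theta'^{k-1-i}\|w(i)\|.\tag{6}$$

If $f$ is linear, $\mathbb D=\mathbb R^{n+m}$ and all $\mathbb S_j=\mathbb R^n$, one may take $\bar W=\delta=\infty$.

*Proof.* Choose $0<a<\bar a$ with $H\ge aI$ and $aI\le P_j\le\bar aI$. Choose $r>0$ such that every $\mathbb X_f(q)$ contains the closed ball of radius $r$.

(a) From $z\in\mathbb S_j$ and node $q_j$, apply the edges and gains indexed by $j$ and its successors. By (3), this gives $W_N(z,q_j)\le\|z\|_{P_j}^2$. Extending a minimizer in the same way gives $W_\infty\le W_N$. With $\hat a=\max\{\bar a,\bar W/r^2\}$, each of $W_N$ and $W_\infty$ is therefore at most $\hat a\|z\|^2$ wherever it is at most $\bar W$.

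Shift a minimizer with terminal index $j$ by one step, and append the edge $e_j$ with input $K_jz(N)$. This candidate is feasible at the next time, and
$$W_N(z(k+1),q(k+1))\le W_N(z(k),q(k))-\|(z(k),v(k))\|_H^2.\tag{7}$$
On the sublevel set, $W_N$ thus contracts by the factor $\theta^2=1-a/\hat a$ in each step. Since $a\|(z(k),v(k))\|^2\le W_N(z(k),q(k))$, we obtain (5). Summing (7) and using (2) and $\lambda(z(k))\to0$ gives the cost bound.

(b) Along a minimizing sequence for $W_\infty$, states and inputs are bounded. A diagonal subsequence converges at every time to an admissible trajectory, which is optimal by Fatou's lemma. Its tails are optimal, so $W_\infty$ satisfies (7) along it. Consequently,
$$a\|z(N)\|^2\le\theta^{2N}\min\{\bar W,\hat a\|z\|^2\}.$$
For $N\ge N_0$, with $N_0$ depending only on $\bar W$, this gives $\|z(N)\|\le r$. The first $N$ steps are then feasible for $\mathcal P_N$, and $W_N\le W_\infty+\bar a\|z(N)\|^2$.

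(c) For $\|z\|\le r$, all states and inputs of a minimizer have norm at most $\sqrt{\bar a/a}\,\|z\|$. Use its edges, inputs and terminal index from another initial state $z'$. The map $f$ is Lipschitz near the origin. Hence, for sufficiently small $r_1\le r$ and $\|z\|,\|z'\|\le r_1$, the new trajectory is feasible and deviates by at most a constant times $\|z'-z\|$. The triangle inequality in (4) gives, for some $\Lambda$,
$$\sqrt{W_N(z',q)}\le\sqrt{W_N(z,q)}+\Lambda\|z'-z\|.$$

Put $\omega(k)=\sqrt{W_N(z(k),q(k))}$ and $\theta'=\sqrt{1-a/\bar a}$. If $\omega(k)\le\sqrt a\,r_1/2$, then $z(k)$ and its undisturbed successor have norm at most $r_1/2$. For $\|w(k)\|\le r_1/2$, it follows that
$$\omega(k+1)\le\theta'\omega(k)+\Lambda\|w(k)\|.$$
For small $\delta$, the bound on $\omega(k)$ persists by induction, and (6) follows.

In the unconstrained linear case, all arguments hold with $r=r_1=\infty$ and $\hat a=\bar a$. ∎

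Suppose next that only $y=h(z)$ is measured, where $h$ is continuously differentiable near the origin with Jacobian $C_y$ there.

**Corollary 1.** Under the assumptions of Theorem 1(c), let $A-LC_y$ be Schur. Apply the MPC at the state of the observer $\hat z^+=f(\hat z,v)+L(y-h(\hat z))$. For sufficiently small $(z(0),\hat z(0))$, the MPC remains feasible, the constraints hold, and $(z,\hat z)$ is exponentially stable. This holds globally if $f$ and $h$ are linear and there are no state, input or terminal constraints.

*Proof.* Take a norm in which $A-LC_y$ is a contraction. By the mean value theorem, $\varepsilon=z-\hat z$ contracts by a fixed factor while $(z,\hat z,v)$ lies in a small ball. Meanwhile, $\hat z$ follows the disturbed dynamics with $\|w\|\le\text{const}\,\|\varepsilon\|$. By (6), $(z,\hat z,v)$ obeys an exponentially decaying bound proportional to $\|(z(0),\hat z(0))\|$, up to and including the first exit from the ball. For small initial states there is therefore no exit. The ball can be chosen so that $(z,v)\in\mathbb D$. In the unconstrained linear case, no ball is needed. ∎

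## 3 Existence of terminal ingredients

### 3.1 Short base schedules

A *closed component* is a strongly connected component that no edge leaves. Some closed component is reachable from every node. The *period* $d$ of such a component is the greatest common divisor of the lengths of its closed walks. Fix a reference node in it. The *phase* $\varphi(e)\in\{0,\dots,d-1\}$ is the length, modulo $d$, of any walk from the reference node to the tail of $e$.

**Definition 1.** A closed component *passes the test* if the pair
$$\Big(A^d,\ \big[A^{d-1-\varphi(e)}B\Omega_e\big]_e\Big)\tag{8}$$
is stabilizable, where the block columns range over its edges.

Let $\mathbb X_s$ be the invariant subspace of $A$ associated with the eigenvalues of modulus less than one. Put $\mathbb X_u=\mathbb R^n/\mathbb X_s$, $n_u=\dim\mathbb X_u$ and $\nu=\max\{1,n_u\}$. The map induced by $A$ on $\mathbb X_u$ has an inverse $\Gamma$. Let $\mathcal B_e$ be the image of $B\mathbb V_e$ in $\mathbb X_u$. Stabilizability of (8) means controllability of the induced pair on $\mathbb X_u$, that is,
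$$\sum_e\sum_{k\in\mathbb I}\Gamma^{\varphi(e)+kd}\mathcal B_e=\mathbb X_u.\tag{9}$$

We call a closed walk a *stabilizing base schedule* if its periodic repetition $e(0),e(1),\dots$ satisfies
$$\sum_{t\ge0}\Gamma^t\mathcal B_{e(t)}=\mathbb X_u.\tag{10}$$
Finitely many terms then suffice, so along this schedule the linearization can be steered from any state into $\mathbb X_s$. Shifting the clock multiplies (10) by a power of $\Gamma$. We may therefore start the clock at the phase of the first edge.

Condition (9) collects contributions from different walks, whereas (10) requires a single walk. The next two lemmas let us pass from one to the other efficiently.

**Lemma 1.** Let $e$ be an edge of a closed component with $n_c$ nodes and period $d$. The lengths of the closed walks that begin with $e$ and have at most $2n_c-1$ edges have greatest common divisor $d$.

*Proof.* Call this divisor $\hat d$, so that $d\mid\hat d$. For a node $x$ of the component, let $\pi(x)$ be the distance from the head of $e$ to $x$, and $\psi(x)$ the distance from $x$ to the tail of $e$. Both are at most $n_c-1$, and thus
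$$1+\pi(x)+\psi(x)\equiv0\pmod{\hat d}.\tag{11}$$

For an edge from $x$ to $y$, there is a closed walk beginning with $e$ of length $2+\pi(x)+\psi(y)\le2n_c$. We claim that $\hat d$ divides this length. This is clear unless the length equals $2n_c$. In that case, $\pi$ and $\psi$ both attain $n_c-1$, so both are bijections onto $\{0,\dots,n_c-1\}$. Exactly $\lceil n_c/\hat d\rceil$ nodes then have $\pi\equiv0$, and exactly $\lfloor n_c/\hat d\rfloor$ have $\psi\equiv-1$. These numbers agree by (11). Hence $\hat d\mid n_c$, which proves the claim.

Subtracting (11) at $y$ gives $\pi(y)\equiv\pi(x)+1$ for every edge. Thus $\hat d$ divides the length of every closed walk, and $\hat d=d$. ∎

**Lemma 2.** Let $\tau_1,\dots,\tau_s$ be positive integers with greatest common divisor $d$, where $d=0$ if $s=0$. Let $\mathcal U,\mathcal B\subseteq\mathbb X_u$ be subspaces and $t_0\in\mathbb I$, with $\Gamma^d\mathcal U=\mathcal U$ and $\Gamma^{t_0}\mathcal B\not\subseteq\mathcal U$. Then there is a finite sequence $t_0<t_1<\cdots$ with all gaps in $\{\tau_1,\dots,\tau_s\}$ such that adding the spaces $\Gamma^{t_i}\mathcal B$ to $\mathcal U$, one after another, increases the dimension every time and ends with
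$$\mathcal U+\sum_{k\in\mathbb I}\Gamma^{t_0+kd}\mathcal B.\tag{12}$$

*Proof.* We use induction on $s$. For $s=0$, the single time $t_0$ suffices. For $s\ge1$, let $d'$ be the greatest common divisor of $\tau_1,\dots,\tau_{s-1}$, and define the $\Gamma^{d'}$-invariant spaces
$$\mathcal W=\sum_{k\in\mathbb I}\Gamma^{t_0+kd'}\mathcal B,\qquad \mathcal U_i=\mathcal U+\sum_{0\le l<i}\Gamma^{l\tau_s}\mathcal W.$$
Let $p\ge1$ be the first index with $\mathcal U_{p+1}=\mathcal U_p$. The space $\mathcal U_p$ is invariant under $\Gamma^{\tau_s}$ and $\Gamma^{d'}$, hence under $\Gamma^d$. It therefore equals (12).

Let $i<p$ and $t\in t_0+i\tau_s+d'\mathbb I$. Then $\sum_k\Gamma^{t+kd'}\mathcal B=\Gamma^{i\tau_s}\mathcal W\not\subseteq\mathcal U_i$, and invariance of $\mathcal U_i$ gives $\Gamma^t\mathcal B\not\subseteq\mathcal U_i$. The induction hypothesis supplies a sequence that starts at $t$ and builds $\mathcal U_{i+1}$ from $\mathcal U_i$, with an increase at every step. Its last element lies in $t+d'\mathbb I$. After one gap $\tau_s$, we can thus repeat the argument for $i+1$. Concatenating these sequences for $i=0,\dots,p-1$ proves the statement. ∎

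We also use Iwaniec's bound for Jacobsthal's problem [19]. It states that there is an absolute constant $\kappa_0$ such that, for every $x\ge1$, each interval of length $\kappa_0x^2$ contains an integer with no prime factor at most $x$.

**Lemma 3.** A closed component with $n_c$ nodes that passes the test contains a stabilizing base schedule of length at most
$$\min\{(\nu-1)(2n_c-1)+n_c,\ \nu n_c+\kappa_1n_c^2\},$$
where $\kappa_1$ is an absolute constant.

*Proof.* If $n_u=0$, any simple cycle works. Assume $n_u\ge1$.

*First bound.* Start with $\mathcal U=\{0\}$. While the $\Gamma^d$-invariant space $\mathcal U$ is proper, (9) provides an edge $e$ with $\Gamma^t\mathcal B_e\not\subseteq\mathcal U$ for one, and hence every, $t\equiv\varphi(e)\pmod d$. Move to $e$ along a shortest path, or start there if it is the first edge selected. Apply Lemma 2 with the lengths from Lemma 1, and traverse $e$ at the resulting times by following the corresponding closed walks. The enlarged space $\mathcal U$ is again $\Gamma^d$-invariant. Once $\mathcal U=\mathbb X_u$, return to the initial node along a shortest path.

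Each selected traversal increases the dimension, so there are at most $n_u$ of them. Consecutive ones are at most $2n_c-1$ steps apart. The last one and the return path take at most $n_c$ steps together.

*Second bound.* By (9), there are edges $e^1,\dots,e^p$ such that the spaces
$$\mathcal U_i=\sum_{l\le i}\sum_{k\in\mathbb I}\Gamma^{\varphi(e^l)+kd}\mathcal B_{e^l}$$
increase strictly from $\mathcal U_0=\{0\}$ to $\mathbb X_u$. Put $\nu_i=\dim(\mathcal U_i/\mathcal U_{i-1})$, and let $\tau_i\le n_c$ be the length of a shortest closed walk beginning with $e^i$. For each $i$ in turn, traverse $e^i$ a total of $\nu_i$ times at intervals $\tau_i$. Connecting these pieces by shortest paths gives a closed walk of length $T_0\le n_un_c$.

Every multiple of $d$ that is at least $2n_c^2$ is the length of a closed walk beginning with $e^1$. Indeed, the lengths from Lemma 1 generate the group $d\mathbb I/\tau_1\mathbb I$, which has at most $n_c$ elements. Each residue is thus a sum of fewer than $n_c$ of these lengths, and the remainder can be filled with copies of $\tau_1$.

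By Iwaniec's bound with $x=n_c/d$, we can therefore append a closed walk so that the total length $T$ is at most $T_0+\kappa_1n_c^2$ and $T/d$ has no prime factor at most $n_c/d$. In particular, $\gcd(T,\tau_i)=d$ for all $i$.

The repeated walk traverses $e^i$ at the times $t_i+l\tau_i+kT$, where $0\le l<\nu_i$, $k\ge0$ and $t_i\equiv\varphi(e^i)\pmod d$. Consider the sum of the corresponding terms of (10) in $\mathcal U_i/\mathcal U_{i-1}$. It is invariant under $\Gamma^T$. By the Cayley–Hamilton theorem in dimension $\nu_i$, it is also invariant under $\Gamma^{\tau_i}$. It is thus $\Gamma^d$-invariant and equals the whole quotient. Induction on $i$ gives (10). ∎

### 3.2 A necessary and sufficient condition

For a terminal schedule, consider the following LMIs in symmetric $X_j\in\mathbb R^{n\times n}$ and $Y_j\in\mathbb R^{m\times n}$:
$$\begin{bmatrix}X_{j^+}&0&AX_j+B\Omega_{e_j}Y_j\\ \star&H^{-1}&\begin{bmatrix}X_j\\ \Omega_{e_j}Y_j\end{bmatrix}\\ \star&\star&X_j\end{bmatrix}>0,\qquad j\in J.\tag{13}$$
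Their form follows [1]. The difference lies in the schedule for which they are posed.

**Theorem 2.** Under Assumptions 1 and 2, the following are equivalent.

(i) There are $C$ and $\theta\in(0,1)$ such that, from every node and every sufficiently small $z(0)$, some admissible trajectory satisfies (5).

(ii) Every closed component passes the test.

(iii) The LMIs (13) are feasible for a terminal schedule with
$$|J|\le\min\{\nu(2n_q-1),\ \nu n_q+(\kappa_1+1)n_q^2\}.\tag{14}$$

(iv) Assumption 3 can be satisfied with all $\mathbb S_j$ neighborhoods of the origin, so that Theorem 1(a)–(c) apply for every $N\ge1$.

Any solution of (13) yields ingredients for (iv) through
$$P_j=X_j^{-1},\qquad K_j=\Omega_{e_j}Y_jX_j^{-1},\qquad \mathbb S_j=\{z:\|z\|_{P_j}^2\le\alpha\},\tag{15}$$
for sufficiently small $\alpha>0$. If $f$ is linear, (5) may be replaced in (i) by $z(k)\to0$. If also $\mathbb D=\mathbb R^{n+m}$, one may take $\mathbb S_j=\mathbb R^n$.

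*Proof.* (i)⇒(ii). Suppose a closed component fails the test. By the Hautus criterion, there are $\xi\in\mathbb C^n\setminus\{0\}$ and $|\mu|\ge1$ with $\xi^\top A^d=\mu\xi^\top$ and $\xi^\top A^{d-1-\varphi(e)}B\Omega_e=0$ for all its edges.

Start at its reference node, so that $e(t)$ has phase $t\bmod d$ under every schedule. With $\rho(t)=f(z(t),v(t))-Az(t)-Bv(t)$, we obtain
$$\xi^\top z((k+1)d)=\mu\,\xi^\top z(kd)+\sum_{t=0}^{d-1}\xi^\top A^{d-1-t}\rho(kd+t).$$
Since $|\mu|\ge1$ and $z(k)\to0$, it follows that $|\xi^\top z(0)|\le\text{const}\sum_{t\ge0}\|\rho(t)\|$. By (5) and differentiability, the right-hand side is $o(\|z(0)\|)$. This is impossible along a real ray on which $\xi^\top z\ne0$. For linear $f$, we have $\rho=0$, and convergence alone gives the contradiction.

(ii)⇒(iii). In each closed component, choose a base schedule by Lemma 3 and introduce one index per position, with cyclic successors. For every node not visited by these schedules, add one index. Its edge is the first edge of a shortest path to the visited nodes, and its successor is an index at the head of that edge. A closed component with schedule length $T$ contributes at most $T+n_c-1$ indices, and every node outside the closed components contributes one. Summation gives (14).

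Define quadratic forms by $P_j^{(0)}=0$ and the Riccati recursion
$$z^\top P_j^{(i+1)}z=\min_{v\in\mathbb V_{e_j}}\Big\{2\|(z,v)\|_H^2+\|Az+Bv\|_{P_{j^+}^{(i)}}^2\Big\}.$$
These are finite-horizon optimal costs along the walk prescribed by $j$ and its successors, so they are nondecreasing in $i$. This walk reaches the beginning of a stabilizing base schedule. From there, the linearization can be steered into $\mathbb X_s$, where it decays exponentially with zero input. The forms are therefore bounded at each $z$ and converge to forms $P_j$.

Since $H>0$, the recursion is continuous on positive semidefinite matrices. The limit is thus a fixed point, with $P_j>0$ and linear minimizers $v=K_jz\in\mathbb V_{e_j}$. The factor two gives
$$(A+BK_j)^\top P_{j^+}(A+BK_j)-P_j+\begin{bmatrix}I\\K_j\end{bmatrix}^\top H\begin{bmatrix}I\\K_j\end{bmatrix}<0.\tag{16}$$
By a Schur complement, $X_j=P_j^{-1}$ and $Y_j=K_jX_j$ solve (13).

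(iii)⇒(iv). The same Schur complement shows that the matrices in (15) satisfy (16). This inequality is strict and $f(z,K_jz)=(A+BK_j)z+o(\|z\|)$. Hence (3) and $(z,K_jz)\in\mathbb D$ hold on a common ball for all $j$. Choose $\alpha$ so that all $\mathbb S_j$ lie in this ball. Then (3) also gives $f(z,K_jz)\in\mathbb S_{j^+}$. In the unconstrained linear case, these relations hold on $\mathbb R^n$.

(iv)⇒(i). This follows from Theorem 1(a). ∎

**Remark 1.** In (i), the schedule may depend on the initial state in any way. Nevertheless, the terminal schedule in (iii) is found by graph searches and rank computations, without enumerating schedules. For $N=1$, the online problem splits into at most $|J|$ problems in $m$ variables per outgoing edge. With (15), they are convex if $f$ is linear and $\mathbb D$ is convex.

### 3.3 Number of terminal ingredients

We now show that no design based on bounded convex sets can substantially improve (14). Attach nonempty compact convex sets $\mathbb S_1,\dots,\mathbb S_K$ to nodes $q_1,\dots,q_K$. Call this collection *control invariant* if, from each $z\in\mathbb S_j$ at node $q_j$, one admissible step leads into some $\mathbb S_{j'}$ at node $q_{j'}$. This covers the ellipsoids (15). It also covers periodic terminal regions made of such sets, when all phases are collected.

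**Theorem 3.** For all $n,n_q\ge1$, there are a network with $n_q$ nodes and an unconstrained linear system with $n_u=n$ that satisfy Theorem 2(ii) and have the following property. Every control invariant collection that has a set with nonempty interior at each node consists of at least $nn_q$ sets.

*Proof.* Take $f(z,v)=\mu z+v$ with $\mu=n^3n_q$. The network is a path $0\to1\to\dots\to n_q-1$ with $\mathbb V_e=\{0\}$, together with $n$ parallel return edges from $n_q-1$ to $0$. The $i$-th return edge enables the $i$-th coordinate. These subspaces span $\mathbb R^n$, so the test is passed.

For a compact convex set $S$, let $\omega_\xi(S)=\max_S\xi^\top z-\min_S\xi^\top z$. We first claim that, if $S\subseteq\mathbb R^n$ is covered by $s$ closed convex sets, then one of them, say $E$, meets $S$ and satisfies
$$\omega_\xi(S)\le ns\,\omega_\xi(S\cap E)\quad\text{for all }\xi\in\mathbb R^n.\tag{17}$$
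This is clear if $S$ is a point. Otherwise, work in its affine hull, of dimension $p\le n$, and choose $E$ with $\operatorname{vol}(S\cap E)\ge\operatorname{vol}(S)/s$. Suppose $\omega_\xi(S)>0$. Let $\sigma(t)$ be the volume of the section $\xi^\top z=t$ of $S$, normalized so that $\operatorname{vol}(S)=\int\sigma$. The set $S$ contains the cones from its largest section to a maximizer and a minimizer of $\xi^\top z$. Hence
$$\frac{\omega_\xi(S)\max\sigma}{ps}\le\frac{\operatorname{vol}(S)}{s}\le\operatorname{vol}(S\cap E)\le\omega_\xi(S\cap E)\max\sigma,$$
which proves (17).

Now suppose $K<nn_q$. By invariance, $\mathbb S_j$ is covered by at most $nK$ sets $\mu^{-1}(\mathbb S_{j'}+\mathbb V_e)$, where $e$ leads from $q_j$ to $q_{j'}$. By (17), we can select $e_j$ and $j^+$ such that
$$\omega_\xi(\mathbb S_j)\le\frac{n^2K}{\mu}\,\omega_\xi(\mathbb S_{j^+})\quad\text{for all }\xi\perp\mathbb V_{e_j}.\tag{18}$$
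The factor is less than one.

Follow the successors of an index $j_0$ at node $0$ whose set has nonempty interior. Every edge ever used occurs within the first $K$ steps, and these contain at most $n-1$ return edges. Some coordinate vector $\xi$ is therefore orthogonal to all subspaces used. Iterating (18) and using boundedness gives $\omega_\xi(\mathbb S_{j_0})=0$, a contradiction. ∎

## 4 Application to Networked Control Systems

We return to the two setups of [1], now with a plant $x_p^+=f_p(x_p,u_p)$. We assume that $f_p$ and the constraint set $\mathbb X_p\times\mathbb U_p\subseteq\mathbb R^{n_p}\times\mathbb R^{m_p}$ satisfy Assumption 1, with Jacobians $A_p,B_p$. The stage cost is $\|x_p\|_Q^2+\|u_p\|_R^2$ with $Q,R>0$.

### 4.1 Control over a token bucket network

Let $1\le g\le c\le b$ be integers and $M=\lceil c/g\rceil$. The bucket level $\beta\in\{0,\dots,b\}$ follows $\beta^+=\min\{\beta+g-\gamma c,b\}$, where $\gamma\in\{0,1\}$ indicates a transmission and $\beta^+\ge0$ is required. The actuator holds the last received value $u_s$.

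The levels are the nodes, and the permitted decisions are the edges. Take $z=(x_p,u_s)$ and let $v$ be the increment of the held input, so that
$$f(z,v)=\big(f_p(x_p,u_s+v),\ u_s+v\big).$$
Transmission edges have $\mathbb V_e=\mathbb R^{m_p}$ and idle edges have $\mathbb V_e=\{0\}$. The set $\mathbb D$ is given by $x_p\in\mathbb X_p$ and $u_s,u_s+v\in\mathbb U_p$. Following [1, 5], we use the storage function $\lambda(z)=\frac12\|u_s\|_R^2$. The left-hand side of (2) becomes
$$\|x_p\|_Q^2+\tfrac12\|u_s\|_R^2+\tfrac12\|u_s+v\|_R^2,$$
so Assumption 2 holds.

**Theorem 4.** For all bucket parameters, the statements of Theorem 2 hold if and only if $(A_p,B_p)$ is stabilizable. In this case, there is a stabilizing base schedule with at most $n_p+m_p$ transmissions, each followed by the next after $M$ or $M+1$ steps.

*Proof.* Level $b$ is reachable from all levels and has an idle loop. Hence there is one closed component, and $d=1$. It contains the transmission edge at $b$. The test therefore asks for stabilizability of
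$$A=\begin{bmatrix}A_p&B_p\\0&I\end{bmatrix},\qquad B=\begin{bmatrix}B_p\\I\end{bmatrix}.$$
For $|\mu|\ge1$ and $\xi=(\xi_1,\xi_2)$, the equations $\xi^\top A=\mu\xi^\top$ and $\xi^\top B=0$ are equivalent to $\xi_2=0$, $\xi_1^\top A_p=\mu\xi_1^\top$ and $\xi_1^\top B_p=0$. This proves the equivalence.

A transmission at level $b$ followed by $M-1$ or $M$ idle steps returns to $b$. Apply Lemma 2 to this edge with $\mathcal U=\{0\}$ and the coprime lengths $M$ and $M+1$. At most $n_u\le n_p+m_p$ transmissions result, and $M-1$ further idle steps close the walk. ∎

**Remark 2.** No feasible initial state of [1] needs to be lost. Suppose the plant is linear and the hypotheses of [1, Theorem 2] hold, which implies stabilizability. Index the ingredients of [1] by the pairs of phase and level at which its sets $\mathbb Z_j$ are used, and add $\operatorname{diag}(0,R/2)$ to its cost matrices. Together with the ingredients from Theorem 4, they satisfy Assumption 3. The resulting terminal region contains those of [1] for all phases. The feasible set thus contains every feasible set of [1] for the same horizon, and Theorem 1(a) gives exponential stability.

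### 4.2 Actuator scheduling

Here, one of $M$ actuators receives a value at each time and the others apply zero. The network has one node and $M$ loops, each enabling the coordinates of one actuator. We take $z=x_p$, $v=u_p$, $\lambda=0$ and $H=\operatorname{diag}(Q,R)$.

**Theorem 5.** The statements of Theorem 2 hold if and only if $(A_p,B_p)$ is stabilizable. In this case, $\max\{1,n_u\}$ terminal ingredients suffice for any $M$. As a bound in terms of $n_u$ alone, this is optimal in the sense of Theorem 3.

*Proof.* We have $d=1$, and the enabled subspaces span $\mathbb R^{m_p}$. The test is therefore stabilizability of $(A_p,B_p)$. The remaining claims are (14) and Theorem 3 with $n_q=1$. ∎

In this special case, the schedule length agrees with the known bound for sparse controllability [10].

## 5 Examples

### 5.1 Token bucket network

Let $x_p^+=-x_p+u_p$ be unconstrained, with $Q=R=g=1$ and $c=b=2$. The base schedule of [1] transmits every second step. Between its transmissions, $x_p(k+2)=x_p(k)$ for any input value. The LMIs of [1, Theorem 2] are therefore infeasible.

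Instead, transmit $u_p=x_p$ at level 2, and then stay idle at levels 1 and 2. At level 0, stay idle as well. Writing $(x,u)=(x_p,u_s)$, the costs-to-go of these four indices are
$$\begin{aligned}F_0&=5x^2,& F_1&=6x^2+2u^2+(u-x)^2,\\ F_2&=x^2+u^2+5(u-x)^2,& F_3&=2x^2+3u^2+6(u-x)^2,\end{aligned}$$
with successors $0\to1\to2\to0$ and $3\to1$. The positive definite forms $F_j+u^2/2$ satisfy (3) with equality on $\mathbb R^2$. The terminal cost is $F_3$ at level 0, $F_1$ at level 1, and $\min\{F_0,F_2\}$ at level 2. By Theorem 1, this time-invariant MPC is globally exponentially stabilizing and input-to-state stable for every $N\ge1$.

### 5.2 Actuator scheduling

Let $A_p=\operatorname{diag}(2,-2,3)$, with two actuators $B_0=(1,1,0)^\top$ and $B_1=(0,0,1)^\top$. In [1, Theorem 3], the base schedule has period two. A constant schedule leaves an unstable mode unactuated. An alternating schedule leaves one scalar input for the two-dimensional block $4I$ of $A_p^2$. Hence the LMIs of [1] are infeasible for every permitted base schedule.

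In contrast, $[A_p^2B_0\ \ A_pB_0\ \ B_1]$ is nonsingular. The schedule $(0,0,1)$ thus satisfies (10), and the LMIs (13) are feasible with three terminal ingredients.

## 6 Summary and outlook

Under Assumptions 1 and 2, rollout MPC with time-invariant terminal ingredients and any horizon is exponentially stabilizing whenever local exponential stabilization is possible from all network states. A Hautus test decides this property, and the terminal ingredients follow from LMIs. For $n_u\ge1$, their worst-case number lies between $n_un_q$ and $\min\{n_u(2n_q-1),\,n_un_q+O(n_q^2)\}$.

The exact worst-case number for $n_q>1$ is not determined here. For constrained or nonlinear plants, our robustness and output feedback results are local, and combining them with tubes [7] could give guarantees for prescribed disturbance sets. Networks with packet losses, where the controller does not determine the next network state, require a different test.
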